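# Feedback stabilization of GHZ states and other degenerate eigenstates by local controls under perfect detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional quantum systems in which Hermitian operators are measured continuously with unit efficiency, and a target state lying in a degenerate common eigenspace of these operators. The free Hamiltonian is a polynomial in the measurement operators. Controllers are bounded and may use memory and random choices. We give algebraic conditions under which every pure state of the eigenspace can be made almost surely asymptotically stable, with arbitrarily small control amplitude and mean infidelity $O(1/t)$. They hold for any connected family of local measurements covering the system, provided that all Hamiltonians on two overlapping supports are available. In that setting, a pure state is stabilizable if and only if it is a common eigenvector of the measurement operators. For $n\ge3$ qubits and $z$-type measurements that distinguish the pairs of Greenberger–Horne–Zeilinger (GHZ) states, four control Hamiltonians made of one- and two-qubit terms stabilize a prescribed GHZ state. We also prove that, from full-rank initial states, the exponent of $1/t$ is optimal for GHZ states when the control terms act on fewer than $n/2$ qubits, and for logical states of codes whose distance exceeds twice the size of the control terms.

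## 1 Introduction

Continuous measurement combined with Hamiltonian feedback is a standard way to prepare an entangled state. The usual convergence proofs require the measurement signal to identify the target; see [2] and the review [3]. For many qubits this is a heavy requirement. The two GHZ states $(|0\cdots0\rangle\pm|1\cdots1\rangle)/\sqrt2$, for instance, have the same reduced state on every proper subset of the $n$ qubits.

Liang, Amini and Mason [1] stabilize GHZ states exponentially by measuring the $n$-body operator $\sigma_x^{\otimes n}$ along with $z$-type operators. With $z$-type measurements alone, they prove local stability and leave global convergence open [1, Section 5]. Degenerate measurements have also been treated for Bell states [2, 4], for GHZ states [5], and for systems with a freely designed Hamiltonian [6]. To our knowledge, these designs lift the degeneracy by a Hamiltonian that has the target as an eigenvector.

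For a GHZ state, such a Hamiltonian must contain terms acting on at least $n/2$ qubits. Ticozzi and Viola [7] proved the same bound for all time-independent Lindblad dynamics, and a related obstruction holds for sequences of local maps that leave the target invariant [8]. With couplings of fixed size, the known schemes stabilize GHZ states from a restricted set of initial states [7], or approximately [9].

In this paper we show that feedback overcomes this obstruction when the detectors are perfect. Throughout, the free Hamiltonian is a polynomial in the measurement operators, and controllers may be dynamic and randomized. The results are the following.

- Under two algebraic conditions, every pure state of a common eigenspace is stabilizable, for any bound on the control, with mean infidelity $O(1/t)$ (Theorem 8).
- If every control that keeps the target inside a degenerate eigenspace preserves that whole eigenspace, then no bounded feedback achieves $O(t^{-1-\varepsilon})$ from a full-rank state (Theorem 9).
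- For a connected family of local measurements covering the system, with arbitrary controls on pairs of overlapping supports, the stabilizable pure states are exactly the common eigenvectors (Theorem 10). This includes all pure logical states of the toric code.
- With the $z$-type measurements of [1], two-body controls stabilize GHZ states for every $n\ge3$, with the optimal exponent for $n\ge5$. For odd $n$ and zero free Hamiltonian, one-body controls do not suffice (Theorem 12).

The last result answers the question of [1, Section 5] at unit efficiency. We do not analyze the particular static law proposed there, and we make no claim for imperfect detectors.

The controller repeats a weak test. It moves an amplitude $\beta$ out of the eigenspace, stirs it with controls that vanish on the eigenspace, and uses the record to bring it back. The return is tuned to the target. The target fails the test with probability $O(\beta^{2q})$ for some $q>1$, while orthogonal states fail with probability at least of order $\beta^2$. With $\beta_k^2$ of order $1/k$ in the $k$-th test, the total disturbance is finite and the total information is infinite.

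Several ingredients have precedents. The weak test is in the spirit of interaction-free measurement [10]. Steering at second order the directions missed by the linearization is classical [11, Chapter 8]. Random controls are used for stabilization in [12], and unitaries fixing the target are combined with one local cooling map in [8]. The separation between local stability and recurrence follows [1, 2].

Section 2 describes the model and Section 3 gives two open-loop lemmas. Section 4 constructs the feedback and Section 5 proves the lower bound. Section 6 treats local measurements and GHZ states.

*Notations:* $A^*$ is the adjoint of $A$ and $\|A\|$ its operator norm. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Hilbert–Schmidt norm of a matrix, and $\|\cdot\|_p$ the $L^p$ norm of a random quantity. The Pauli matrices on qubit $j$ are $\sigma_x^j,\sigma_y^j,\sigma_z^j$. Constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line. They may depend on the system, the target and the control bound.

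## 2 Quantum systems with degenerate measurement operators

Let $H_0,L_1,\dots,L_m$ be Hermitian $N\times N$ matrices, and let $\mathfrak h$ be the real span of the control Hamiltonians. The density matrix evolves as in [1], with all efficiencies equal to one:

$$d\rho_t=-i[H_0+H(t),\rho_t]\,dt+\sum_kF_k(\rho_t)\,dt+\sum_kG_k(\rho_t)\,dW_k,\tag{1}$$

where

$$F_k(\rho)=L_k\rho L_k-\tfrac12(L_k^2\rho+\rho L_k^2),\qquad G_k(\rho)=L_k\rho+\rho L_k-2\mathrm{Tr}(L_k\rho)\rho .$$

The record is $dY_k=dW_k+2\mathrm{Tr}(L_k\rho_t)dt$. A *feedback with bound $U$* is a process $H(t)\in\mathfrak h$ with $\|H(t)\|\le U$ that is a progressively measurable function of the record and of auxiliary independent random variables. All feedbacks below have a finite bound. We assume throughout:

**(A0)** $H_0$ belongs to the algebra generated by $\mathbb 1,L_1,\dots,L_m$.

This covers the choice $H_0=\sum_k\alpha_kL_k$ made in [1, Section 5]. The $L_k$ need not commute.

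We use the standard linear form of (1); see [13]. Let $\mathbb P$ be the reference probability under which $Y$ is a Wiener process, and define the *propagator* by

$$dV_t=\Big(-i(H_0+H(t))-\tfrac12\sum_kL_k^2\Big)V_t\,dt+\sum_kL_kV_t\,dY_k,\qquad V_0=\mathbb 1 .$$

It is invertible, and the suprema of $\|V_t\|$ and $\|V_t^{-1}\|$ on bounded intervals have all moments. The process $V_t^*V_t$ is a $\mathbb P$-martingale. Thus, for bounded stopping times $\tau\le\sigma$ and any $\mathcal F_\tau$-measurable vector $x$,

$$\mathbb E\big(|V_\sigma V_\tau^{-1}x|^2\,\big|\,\mathcal F_\tau\big)=|x|^2.\tag{2}$$

The physical law $\mathbb P_\rho$ for the initial state $\rho$ has density $\mathrm{Tr}(V_t\rho V_t^*)$ on $\mathcal F_t$, and $\rho_t$ is the normalization of $V_t\rho V_t^*$. The symbols $\mathbb E$ and $\|\cdot\|_p$ refer to $\mathbb P$, while $\mathbb E_\rho$ refers to $\mathbb P_\rho$.

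The target is a unit vector $\psi$. Put $Q=\mathbb 1-\psi\psi^*$, and let $w(\rho)=\mathrm{Tr}(Q\rho)$ be the infidelity. The Bures distance to the target satisfies $w\le d_B^2\le2w$. Since $\rho\le2\psi\psi^*+2Q\rho Q$, every $\mathcal F_t$-measurable matrix $0\le O\le\mathbb 1$ satisfies

$$\mathbb E_\rho\mathrm{Tr}(O\rho_t)\le2\,\mathbb E(\psi^*V_t^*OV_t\psi)+2w(\rho).\tag{3}$$

**Definition 1.** The state $\psi$ is *stabilizable with bound $U$* if to each initial state $\rho_0$ one can assign a feedback with bound $U$ such that:

1. for each $\delta>0$, $\mathbb P_{\rho_0}(\sup_tw(\rho_t)>\delta)\to0$ as $w(\rho_0)\to0$;
2. for each $\rho_0$, $w(\rho_t)\to0$ almost surely.

This is the almost sure asymptotic stability of [1], for controllers with memory. The next necessary condition is known in related forms [14, 15].

**Lemma 2.** *If $w(\rho_t)\to0$ with positive probability under some feedback, then $\psi$ is a common eigenvector of the $L_k$.*

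*Proof.* The process $\mathrm{Tr}(L_k\rho_t)$ has bounded drift, and its $dW_k$ coefficient is twice the variance of $L_k$. Suppose this variance is positive at $\psi$. For large $\lambda$, the bounded process $\exp(\lambda\mathrm{Tr}(L_k\rho_t))$ then has drift at least $c>0$ in a neighborhood of the target. After any given time, the state therefore leaves this neighborhood almost surely. ∎

From now on $\psi$ is a common eigenvector. Subtracting scalars from $L_k$ and $H_0$ does not change (1), so we take $L_k\psi=H_0\psi=0$. Set

$$\mathcal C=\bigcap_k\ker L_k,\qquad\mathcal C_0=\mathcal C\cap\psi^\perp,\qquad\mathcal E=\mathcal C^\perp,\qquad\mathfrak h_0=\{H\in\mathfrak h:H\mathcal C=0\}.$$

Let $P$ and $P^\perp$ be the projectors onto $\mathcal C$ and $\mathcal E$, and let $d=\dim\mathcal E$. By (A0), $H_0\mathcal C=0$. For a control with values in $\mathfrak h_0$ we write $K_t$ for the propagator, and $K_{t,u}=K_tK_u^{-1}$. These operators fix $\mathcal C$ pointwise and preserve $\mathcal E$.

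The stabilization theorem uses two assumptions.

**(A1)** The $L_k$ and $\mathfrak h_0$ together act irreducibly on $\mathcal E$.

**(A2)** There are matrices $J_1,\dots,J_r$ such that $PJ_j=0$, $\sum_jPJ_j^*J_jP=P$, and $zJ_j+\bar zJ_j^*\in\mathfrak h$ for all $z\in\mathbb C$.

Neither assumption singles out a vector of $\mathcal C$.

## 3 Open-loop mixing and readout

**Lemma 3.** *Let $\mathfrak g$ be a subspace of $\mathfrak h$, and let $\mathcal V$ be an invariant subspace on which $\mathfrak g$ and the $L_k$ act irreducibly. On each unit time interval, apply an independent control, uniform in $\{H\in\mathfrak g:\|H\|\le U/2\}$. Then, for each operator $X$ on $\mathcal V$,*

$$\mathbb E(V_TXV_T^*)\longrightarrow\mathrm{Tr}(X)\,\mathbb 1_{\mathcal V}/\dim\mathcal V\qquad(T\in\mathbb N,\ T\to\infty).$$

*Proof.* One interval acts by the average $\Phi$ of the maps $e^{\mathcal L_H}$, where $\mathcal L_HX=-i[H_0+H,X]+\sum_kF_k(X)$. The map $\Phi$ preserves the trace and the identity. Along $X(t)=e^{t\mathcal L_H}X$,

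$$\tfrac{d}{dt}|X(t)|^2=-\sum_k|[L_k,X(t)]|^2 .$$

Suppose $|\Phi X|=|X|$. Then, for every $H$ in the ball, $X(t)$ commutes with all $L_k$ on $[0,1]$, and hence with $H_0$. So $X(1)=e^{-iH}Xe^{iH}$. By strict convexity of the norm, $X(1)$ does not depend on $H$. Thus $X$ also commutes with $\mathfrak g$, and it is scalar by Schur's lemma. It follows that $\Phi$ is a strict contraction on traceless operators. ∎

Under (A1), the lemma applies to $(\mathfrak h_0,\mathcal E)$. We call this operation *mixing*.

Under (A1) and (A2), it also applies to $(\mathfrak h,\mathbb C^N)$, and we call this operation *scrambling*. Indeed, a nonzero invariant subspace is invariant under $J_j$, $J_j^*$ and $P$, the last being a spectral projector of $\sum_kL_k^2$. It meets $\mathcal E$ nontrivially by (A2), contains $\mathcal E$ by (A1), and then contains $\mathcal C$ by (A2).

A *readout* of length $T\in\mathbb N$ applies zero control for time $T$. It returns $\chi=1$ if $\|K_TP^\perp\|<1$, and $\chi=0$ otherwise. This value is computed from the record.

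**Lemma 4.** *A readout satisfies $\mathbb E|(\chi K_T-P)x|^2\le C\theta^T|x|^2$ for all $x\in\mathbb C^N$.*

*Proof.* Let $e\in\mathcal E$ be a unit vector and $e_t=K_te$. By (2), $\mathbb E|e_1|\le1$, and equality forces the martingale $|e_t|^2$ to be constant on $[0,1]$. Its integrands $2e_t^*L_ke_t$ then vanish. The $dY_k$ coefficient of $e_t^*L_ke_t$ is $2|L_ke_t|^2$, so $L_ke=0$ for all $k$, which is impossible.

By compactness and independence of increments, $\mathbb E\|K_TP^\perp\|\le N\theta^T$. Finally,

$$|(\chi K_T-P)x|^2=(1-\chi)|Px|^2+\chi|K_TP^\perp x|^2\le\|K_TP^\perp\|\,|x|^2.\qquad∎$$

## 4 Almost sure global asymptotic stabilization

In this section we assume (A1) and (A2), and fix $U>0$.

### 4.1 Preliminary results on weak pulses

Let $Z_t$ take values in the complex span of the $J_j$, and let $M_t\in\mathfrak h_0$ have propagator $K_t$. Under the control $M_t+is(Z_t-Z_t^*)$, the term of order $s$ in $V_tP$ is $sB_t$, where

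$$B_t=\int_0^tK_{t,u}Z_uP\,du .$$

Put $a_t=B_t\psi$. We first design inputs that return $a_t$ to zero, produce a prescribed second-order displacement in $\mathcal C$, and leave the vectors of $\mathcal C_0$ excited.

**Lemma 5.** *There are $p\in(2,3]$ and $c,C>0$ with the following property. For each $v\in\mathcal C_0$ with $|v|\le1$, there are adapted piecewise constant processes $M_t,Z_t$, with $\|M_t\|\le U/2$, such that:*

*(a) $\big\|\sup_{u\ge t}(|a_u|+\|Z_u\|)\big\|_p\le Ce^{-ct}$;*

*(b) $\big|\mathbb E\int_0^\infty PZ_t^*a_t\,dt+v/2\big|\le1/16$;*

*(c) if $v=0$ and $t$ is large enough, then $\mathbb E|B_t\xi|^2\ge\frac34|\xi|^2$ for all $\xi\in\mathcal C_0$.*

*Proof.* Let $\varepsilon>0$ be small. The constants in $O(\cdot)$ below do not depend on $\varepsilon$ or $v$.

A *kick* $Z$ consists in applying $Z_u=Z/h$ and $M_u=0$ for a time $h=\varepsilon^2$. Within such a window, the propagators $K$ differ from $\mathbb 1$ by $O(\varepsilon)$ in $L^2$. Let the kick start at time $t$, let $\xi\in\mathcal C$ be a unit vector, and write $b=B_t\xi$, $a=a_t$. Using (2) for the term quadratic in $b$, we get

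$$\begin{aligned}\mathbb E\big(|B_{t+h}\xi|^2\,\big|\,\mathcal F_t\big)&=|b+Z\xi|^2+O\big(\varepsilon\|Z\|(|b|+\|Z\|)\big),\\ \mathbb E\Big(\int_t^{t+h}PZ_u^*a_u\,du\,\Big|\,\mathcal F_t\Big)&=PZ^*a+\tfrac12PZ^*Z\psi+O\big(\varepsilon\|Z\|(|a|+\|Z\|)\big).\end{aligned}\tag{4}$$

We begin with the kick $\sqrt r\,J_j$, with $j$ uniform in $\{1,\dots,r\}$. By (A2), it yields $\mathbb E|B_h\xi|^2=1+O(\varepsilon)$, and it contributes $\psi/2+O(\varepsilon)$ to the integral in (b).

We then repeat the following round forever: mix for a time $T$, and apply the kick

$$Z=-\varepsilon\sum_j(\zeta^*J_j^*a')J_j,\qquad\zeta=\psi+v .$$

Here $a,b$ denote the values of $a_t,B_t\xi$ at the start of the round, and $a',b'$ their values after mixing. Mixing preserves second moments. By Lemma 3, we can choose $T$ so that, conditionally on the start of the round,

$$\mathbb E(a'b'^*)=(b^*a)P^\perp/d+O(\varepsilon|a||b|).$$

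Together with (A2), this gives the conditional identities

$$\mathbb E(b'^*Z\xi)=-\frac\varepsilon d(b^*a)(\zeta^*\xi)+O(\varepsilon^2|a||b|),\qquad\mathbb E(PZ^*a')=-\frac\varepsilon d|a|^2\zeta+O(\varepsilon^2|a|^2).\tag{5}$$

Take $\xi=\psi$, so that $\zeta^*\xi=1$. By (4) and (5), a round multiplies $|a|^2$ in conditional mean by $1-2\varepsilon/d+O(\varepsilon^2)$. If $m_i$ is the mean of $|a|^2$ at the start of round $i$, then

$$\varepsilon\sum_im_i=d/2+O(\varepsilon),\qquad\varepsilon\sum_i\sqrt{m_i}=O(1).$$

The expected integral in (b) is therefore $\psi/2-\zeta/2+O(\varepsilon)=-v/2+O(\varepsilon)$.

Now let $v=0$ and $\xi\in\mathcal C_0$, so that $\zeta^*\xi=0$. By (2), $\|B_t\xi\|_2\le\int_0^\infty\|Z_u\|_2\,du=O(1)$. Round $i$ thus changes $\mathbb E|b|^2$ by $O(\varepsilon^2\sqrt{m_i})$, and $\mathbb E|B_t\xi|^2$ tends to $1+O(\varepsilon)$. Fixing $\varepsilon$ small proves (b) and (c).

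For (a), note that a round maps $a$ to $Ra$, where $R$ is a random matrix independent of the past, with moments bounded uniformly in $v$. For unit $e\in\mathcal E$ we have $\mathbb E|Re|^2\le1-\varepsilon/d$. Interpolation between $L^2$ and $L^4$ gives $\mathbb E|Re|^p\le1-\varepsilon/(2d)$ for some $p\in(2,3]$. The supremum of $|a_t|+\|Z_t\|$ over a round has conditional $L^p$ norm at most $C|a|$. Summing over rounds proves (a). ∎

This is the step that needs perfect detection: the controller must compute $a_t$ from the record. We now return to bounded controls. Define $q$ by $1/q=1/p+1/2$. Then

$$2<2q\le\min\{p,\ 2+(p-2)/2,\ 8/3\}.$$

**Lemma 6.** *There is $s_*\in(0,1)$ such that, for $0<s\le s_*$ and $v$ as in Lemma 5, there is a feedback with bound $U$, called the pulse $(s,v)$, with the following properties. It vanishes after a deterministic time $T_s\le C\log(1/s)$. If $V$ is its propagator at any fixed time $t\ge T_s$, and $\Delta=PVP-P$, then:*

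*(i) $\mathbb E|P^\perp V\psi|^2+\mathbb E\|\Delta\|^q+\mathbb E\|\Delta\|^2\le Cs^{2q}$, and $|\mathbb E\Delta\psi-s^2v/2|\le s^2/8$;*

*(ii) if $v=0$, then $\mathbb E|P^\perp V\xi|^2\ge s^2|\xi|^2/2$ for all $\xi\in\mathcal C_0$;*

*(iii) $\mathbb E|QV_t\psi|^2\le C(s^2e^{-ct}+s^{2q})$ for all $t\ge0$;*

*(iv) $\mathbb P_\rho(\sup_tw(\rho_t)>\delta)\le C_\delta(s^{2q}+w(\rho))$ for all $\rho$ and all $\delta\in(0,1)$.*

*The same statements hold for $s=0$ with zero control.*

*Proof.* Take $M,Z,c$ from Lemma 5, and put

$$T_s=\lceil c^{-1}\log(1/s)\rceil,\qquad\tau=T_s\wedge\inf\{t:\|Z_t\|\ge s^{-1/2}\},\qquad\tilde Z_t=Z_t1_{t<\tau}.$$

The pulse is $H(t)=M_t1_{t<T_s}+is(\tilde Z_t-\tilde Z_t^*)$. Its norm is at most $U/2+2\sqrt s\le U$. Let $K$ be the propagator of its first term, and define $\tilde B$ from $\tilde Z$.

The variable $S=\sup_t(|a_t|+\|Z_t\|)$ is bounded in $L^p$, and $\tau<T_s$ implies $S\ge s^{-1/2}$. Lemma 5(a) therefore gives, uniformly in $v$,

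$$\mathbb E|a_\tau|^2\le Cs^{(p-2)/2},\qquad\int_0^\infty\|Z_u-\tilde Z_u\|_2\,du\to0\quad(s\to0).\tag{6}$$

Since $\tilde Z^*P=0$, variation of constants gives

$$V_tP=P+s\tilde B_t+R_t,\qquad R_t=s\int_0^tK_{t,u}(\tilde Z_u-\tilde Z_u^*)(s\tilde B_u+R_u)\,du .$$

Let $\sigma$ be a bounded stopping time. By (2) and Minkowski's inequality, $\|\tilde B_\sigma\|_2\le C$ and

$$\|R_\sigma\|_2\le C\sqrt s\,T_s\Big(s+\sup_{u\le T_s}\|R_u\|_2\Big).$$

Hence $\|R_\sigma\|_2\le Cs^{4/3}$ for small $s$. Moreover, $\tilde B_t\psi$ equals $a_t$ before $\tau$ and $K_{t,\tau}a_\tau$ afterwards. With (6), we obtain

$$V_\sigma\psi=\psi+s\,a_\sigma1_{\sigma<\tau}+e_\sigma,\qquad\mathbb E|e_\sigma|^2\le Cs^{2q}.\tag{7}$$

This proves (iii) and the bound on $P^\perp V\psi$.

Since $P\tilde Z=0$ and $PK=P$,

$$\Delta=PR_{T_s}=-s\int_0^{T_s}P\tilde Z_u^*(s\tilde B_u+R_u)\,du .$$

The first expression gives $\mathbb E\|\Delta\|^2\le Cs^{8/3}$. The second gives $\|\Delta\|_q\le Cs^2$ by Hölder's inequality, and also

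$$\mathbb E\Delta\psi=-s^2\,\mathbb E\int_0^\tau PZ_u^*a_u\,du+O(s^{7/3}).$$

Now (6) and Lemma 5(b) complete (i). Similarly, $P^\perp V_{T_s}P=sB_{T_s}+o(s)$ in $L^2$, so (ii) follows from Lemma 5(c). Zero control after $T_s$ changes none of these quantities.

For (iv), we may assume $w(\rho)\le1/2$. Write $\sqrt\rho=\psi\varphi^*+Q\sqrt\rho$, where $|\varphi|^2=1-w(\rho)$. Let $\sigma$ be the first time at which $w(\rho_t)\ge\delta$, truncated at an arbitrary finite time. By (7),

$$V_\sigma\sqrt\rho=\psi\varphi^*+X_1+X_2,\qquad|X_1|\le sS,\qquad\mathbb E|X_2|^2\le C(s^{2q}+w(\rho)).$$

On the event $w(\rho_\sigma)\ge\delta$ we have $|X_1+X_2|\ge\sqrt\delta\,|V_\sigma\sqrt\rho|$. This forces $\max(|X_1|,|X_2|)\ge c\sqrt\delta$. On that event, the density of $\mathbb P_\rho$ thus satisfies

$$|V_\sigma\sqrt\rho|^2\le C_\delta(|X_1|^p+|X_2|^2).$$

Taking expectations proves (iv). For $s=0$ the same argument applies with $V_t\psi=\psi$, and (i)–(iii) are immediate. ∎

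### 4.2 Testing the target state

A pulse $(\beta,0)$ displaces $\psi$ inside $\mathcal C$ by an amount of order $\beta^2$, which a readout cannot detect. This displacement is known from the record, and we remove it with further pulses.

**Lemma 7.** *For all small $\beta>0$ there is a feedback with bound $U$, called the test $\beta$, which may end with an alarm. Its duration $D\le C\log^2(1/\beta)$ is a deterministic integer, nonincreasing in $\beta$. For every initial state $\rho$, with $w=w(\rho)$:*

*(i) $\mathbb E_\rho\big(w(\rho_D);\text{ no alarm}\big)^{1/2}\le(1-\beta^2/4)\sqrt w+2\beta^8$;*

*(ii) $\mathbb P_\rho(\text{alarm})\le2w+C\beta^{2q}$;*

*(iii) $\mathbb P_\rho(\sup_{t\le D}w(\rho_t)>\delta)\le C_\delta(w+\beta^{2q})\log(1/\beta)$;*

*(iv) $\mathbb E_\rho w(\rho_t)\le2w+C(\beta^{2q}+\beta^2/D)$ for all $t\le D$.*

*Proof.* **Construction.** Choose $\gamma\in(0,s_*)$ small and then $A$ large, and set $T=\lceil A\log(1/\beta)\rceil$. The test consists of a readout of length $T$, followed by steps $i=0,\dots,T-1$. Step $i$ runs a pulse $(s_i,v_i)$ for time $T$, with propagator $V^{(i)}$, and then a readout of length $T$, with propagator $K^{(i)}$. The controller computes

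$$x_0=\psi,\qquad x_{i+1}=PV^{(i)}x_i,\qquad z_i=Qx_i .$$

We take $(s_0,v_0)=(\beta,0)$. An index $i\ge1$ is *active* if $|z_j|>\beta^8$ and $|x_j-\psi|\le\gamma$ for all $1\le j\le i$. For active $i$ we set

$$s_i=\sqrt{\gamma|z_i|},\qquad v_i=-z_i/|z_i| .$$

Otherwise $s_i=0$, so that $x_{i+1}=x_i$. Nonzero amplitudes lie in $[\sqrt\gamma\beta^4,s_*]$, so $T\ge T_{s_i}$ for large $A$.

At the end, the alarm is raised if some readout returned $\chi=0$, or if the event $\Omega=\{|z_T|>\beta^8\}$ occurs. Idle periods will be added in the proof of (iv).

**Contraction of the displacement.** For active $i$, we have $z_{i+1}=z_i+Q\Delta_ix_i$, where $\Delta_i=PV^{(i)}P-P$. By Lemma 6(i), the conditional mean of the increment differs from $-\gamma z_i/2$ by at most $(1/8+C\gamma)\gamma|z_i|$. We use the elementary inequality

$$|z+y|^q\le|z|^q+q|z|^{q-2}\,\mathrm{Re}(z^*y)+C|y|^q,\qquad1<q\le2 .$$

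It shows that the conditional mean of $|z_{i+1}|^q$ is at most $(1-q\gamma/4+C\gamma^q)|z_i|^q$. Since $q>1$, we can fix $\gamma$ so that this factor is less than one. As $\mathbb E|z_1|^q\le C\beta^{2q}$, we get

$$\mathbb E(|z_i|^q;\ i\text{ active})+\mathbb Es_i^{2q}\le C\theta^i\beta^{2q}.\tag{8}$$

Let $X=\sum_i|x_{i+1}-x_i|$. By Lemma 6(i), (8) and Minkowski's inequality, $\mathbb EX^q+\mathbb EX^2\le C\beta^{2q}$. On $\Omega$, either $X>\gamma$ or the index $T$ is active. By (8), the latter event has probability at most $C\theta^T\beta^{-6q}$. For large $A$, it follows that

$$\mathbb P(\Omega)+\mathbb E(|x_T|^2;\Omega)\le C\beta^{2q}.\tag{9}$$

**Comparison with the true propagator.** Let $\mathbf V_i$ be the propagator from the start of the test to the start of step $i$, and $\mathbf V_T$ that of the whole test. Then

$$\mathbf V_{i+1}\psi-x_{i+1}=K^{(i)}V^{(i)}(\mathbf V_i\psi-x_i)+K^{(i)}P^\perp V^{(i)}x_i .$$

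The last term vanishes if $s_i=0$. Otherwise its conditional second moment is at most $Cs_i^{2q}+2|z_i|^2\le Cs_i^{2q}$. By (8) and the bound on $X$,

$$\|\mathbf V_i\psi-x_i\|_2+\|\mathbf V_i\psi-\psi\|_2\le C\beta^q .\tag{10}$$

Put $\mathbf N=1_{\text{no alarm}}\mathbf V_T$ and $\mathbf A=PV^{(T-1)}\cdots PV^{(0)}P$. Replace the $T+1$ factors $\chi K$ in $\mathbf N$ by $P$, one at a time. Every factor is an $L^2$ contraction conditionally on its past. For large $A$, Lemma 4 gives

$$\|(\mathbf N-1_{\Omega^c}\mathbf A)x\|_2\le C(T+1)\theta^{T/2}|x|\le\beta^8|x| .\tag{11}$$

**Proof of (i).** On $\Omega^c$ we have $|Q\mathbf A\psi|=|z_T|\le\beta^8$. For $\xi\perp\psi$, Lemma 6(ii) and (2) give

$$\mathbb E|\mathbf A\xi|^2\le\mathbb E|PV^{(0)}P\xi|^2\le(1-\beta^2/2)|\xi|^2 .$$

The left side of (i) equals $(\mathbb E|Q\mathbf N\sqrt\rho|^2)^{1/2}$. Write $\sqrt\rho=\psi\varphi^*+Q\sqrt\rho$ and apply (11) and the triangle inequality.

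**Proof of (ii).** From the state $\psi$, the alarm has probability $\mathbb E|\mathbf V_T\psi-\mathbf N\psi|^2$. This is at most $C\beta^{2q}$ by (9)–(11). Now apply (3).

**Proof of (iii).** By (3), (8) and (10), both $\mathbb E_\rho s_i^{2q}$ and the mean infidelity at the start of step $i$ are at most $2w+C\beta^{2q}$. Apply Lemma 6(iv) conditionally to the initial readout and to each step, and sum.

**Proof of (iv).** Let $t$ lie at time $u$ after the start of step $i$, and let $V_t$ be the propagator from the start of the test. By (10) and Lemma 6(iii),

$$\mathbb E|QV_t\psi|^2\le C(e^{-cu}\,\mathbb Es_i^2+\beta^{2q}).$$

By (8), the first term sums to at most $C\beta^2$ when $t$ runs over any translate of $\mathbb Z$.

Let $D'=T+2T^2$. Delay the start by an independent integer, uniform in $\{0,\dots,D'-1\}$, and complete the test with zero control up to time $D=2D'$. Averaging over the delay and using (3) proves (iv). During the idle periods $w(\rho_t)$ is a martingale, so (i)–(iii) remain valid. ∎

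### 4.3 Main result on feedback stabilization

**Theorem 8.** *Assume (A0)–(A2). For every $U>0$, every unit vector $\psi\in\mathcal C$ is stabilizable with bound $U$ for System (1). The feedback can be chosen so that*

$$\mathbb E_{\rho_0}w(\rho_t)\le C/t\qquad\text{for all }\rho_0\text{ and all }t>0 .$$

*Proof.* The controller holds a counter $k$ and runs the test $\beta_k=\sqrt{8/k}$, of duration $D_k$. If there is no alarm, it increases $k$ by one. After an alarm, it scrambles for an integer time $T_0$ and resets $k$ to $k_*$. The constants $k_*$ and $T_0$ are chosen below. Initially the counter equals

$$k_0=\max\{k_*,\lfloor w(\rho_0)^{-1/4}\rfloor\}.$$

If $w(\rho_0)=0$, we use zero control. A *run* lasts from a start or reset until the end of the next scrambling, and may be infinite.

**Estimates for one run.** Consider a run with initial counter $k'$. Let $w_k$ be the expectation of the infidelity at the start of test $k$, restricted to the event that the run reaches this test. Lemma 7(i) extends by linearity to subnormalized states, so

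$$\sqrt{w_{k+1}}\le(1-2/k)\sqrt{w_k}+Ck^{-4}.$$

Since $(1-2/k)(k+1)^2\le k^2$, it follows that

$$k^2\sqrt{w_k}\le k'^2\sqrt{w_{k'}}+C,$$

with $C$ independent of $k_*$. By Lemma 7(ii), a run started at $\psi$ with counter $k_*$ has an alarm with probability at most $C\sum_{k\ge k_*}k^{-q}$. Fix $k_*$ so large that Lemma 7 applies and this probability is at most $1/2$.

In every run of the controller, $k'^2\sqrt{w_{k'}}\le k_*^2$, and hence $w_k\le Ck^{-4}$. Conditionally on the start of the run, Lemma 7 gives

$$\begin{aligned}\mathbb P_{\rho_0}(\text{the run has its alarm in test }k)&\le Ck^{-q},\\ \mathbb P_{\rho_0}(\text{it reaches test }k\text{ and }w\text{ exceeds }\delta\text{ there})&\le C_\delta k^{-q}\log k .\end{aligned}\tag{12}$$

Both bounds are summable, and $k_0\to\infty$ as $w(\rho_0)\to0$. This proves stability in probability. By the Borel–Cantelli lemma, $w(\rho_t)\to0$ almost surely on the event that some run is infinite.

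**The number of runs is finite.** Let $\nu(j)$ be the probability that a run from $\mathbb 1/N$, with counter $k_*$, has finite length $j$. Since $\mathbb 1/N\ge\psi\psi^*/N$, the mass of $\nu$ is at most $1-\frac1{2N}$.

By Lemma 3, choose $T_0$ so that scrambling maps every state, in mean, to a state at most $(1+\frac1{2N})\mathbb 1/N$. Put $\nu'=(1+\frac1{2N})\nu$, whose mass is at most some $\theta<1$. Let $\nu_0$ be the law of the length of the first run, restricted to finite values.

The length of a run is determined before its scrambling begins, and the evolution after a reset is linear in the state. By induction, the probability that run number $l+1$ ends at time $j$ is at most $(\nu_0*\nu'^{*l})(j)$. The probability that it ends at all is thus at most $\theta^l$. Almost surely some run is infinite, which proves convergence.

**The rate.** Fix $q'\in(1,q)$. If a run is performing test $k$ at age $t\ge1$, then $t\le kD_k$. Hence $\beta_k^2/D_k\le8/t$ and $k^{-q}\le Ct^{-q'}$. By (12),

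$$\nu_0(j)+\nu'(j)\le Cj^{-q'}.$$

In particular, the run is scrambling at age $t$ with probability at most $Ct^{-q'}$. Together with Lemma 7(iv), this bounds the mean infidelity at age $t$, restricted to the event that the run has not ended, by $C/(1+t)$.

If $l+1$ lengths add up to $j$, one of them is at least $j/(l+1)$. The probability of a reset at time $j$ is therefore at most

$$\sum_{l\ge0}C(l+1)^{1+q'}\theta^{l-1}j^{-q'}\le Cj^{-q'} .$$

Decomposing according to the last reset before $t$, we conclude that

$$\mathbb E_{\rho_0}w(\rho_t)\le\frac C{1+t}+\sum_{1\le j\le t}\frac{Cj^{-q'}}{1+t-j}\le\frac Ct .\qquad∎$$

The initial state enters only through $k_0$. Taking $k_0=k_*$ gives a single feedback, independent of $\rho_0$, for which almost sure convergence and the bound $C/t$ still hold.

## 5 Optimality of the convergence rate

The following condition says that the controls cannot lift the degeneracy while keeping the target in $\mathcal C$.

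**(B)** $\dim\mathcal C\ge2$, and every $H\in\mathfrak h$ with $H\psi\in\mathcal C$ satisfies $H\mathcal C\subset\mathcal C$.

**Theorem 9.** *Assume (A0) and (B). For every bounded feedback, every $\rho_0>0$ and every $\varepsilon>0$, the solution of (1) satisfies*

$$\int_0^\infty t^\varepsilon w(\rho_t)\,dt=\infty\qquad\mathbb P_{\rho_0}\text{-almost surely}.$$

*In particular, the infidelity is not $O(t^{-1-\varepsilon})$, either in mean or on an event of positive probability, and exponential stabilization is impossible.*

*Proof.* We work under $\mathbb P_{\rho_0}$, write $w_t=w(\rho_t)$, and may assume $\varepsilon<1$. Suppose the integral is finite on an event $\Omega$ of positive probability.

Since $L_k=QL_kQ$, we have $\mathrm{Tr}(L_k\rho_t)=O(w_t)$. So $w_t$ has bounded drift and diffusion coefficients $O(w_t)$. On $\Omega$ its martingale part converges, and $w_t$ is uniformly continuous and integrable. Hence $w_t\to0$ on $\Omega$. We show that $\rho_t$ nevertheless keeps two eigenvalues away from zero on part of $\Omega$.

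**The motion of $\mathcal C$.** Let $V_t$ now be the propagator from a large time $T$. The operator $A_t=PV_tP$ on $\mathcal C$ is initially invertible, and $V_t\mathcal C$ is the graph of $X_t=P^\perp V_tA_t^{-1}:\mathcal C\to\mathcal E$. Since

$$dA_t=-iPH(t)(P+X_t)A_t\,dt,$$

invertibility persists as long as $X_t$ is bounded. Itô's formula gives

$$dX_t=\big(-iP^\perp H(t)P+\mathcal A_tX_t+O(|X_t|^2)\big)dt+\sum_kL_kX_t\,dY_k,$$

where

$$\mathcal A_tX=-iP^\perp(H_0+H(t))X+iXPH(t)P-\tfrac12\sum_kL_k^2X .$$

The source term $P^\perp H(t)P$ need not be small, but (B) allows us to cancel it. The vector $y_t=P^\perp\rho_t\psi$ satisfies $|y_t|\le\sqrt{w_t}$. Since $\rho_t-\psi\psi^*=O(\sqrt{w_t})$, equation (1) gives

$$dy_t=\big(-iP^\perp H(t)\psi+O(\sqrt{w_t})\big)dt+\sum_kO(\sqrt{w_t})\,dW_k .$$

By (B), there is a real-linear map $\Lambda$ on $\mathcal E$ such that $\Lambda(-iP^\perp H\psi)=-iP^\perp HP$ for all $H\in\mathfrak h$. Put $E_t=X_t-\Lambda y_t$. While $|E_t|\le1$,

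$$dE_t=\big(\mathcal A_tE_t+O(\sqrt{w_t}+|E_t|^2)\big)dt+\sum_k\big(L_kE_t+O(\sqrt{w_t})\big)dW_k .\tag{13}$$

**A Lyapunov estimate.** Let $\alpha=2-\varepsilon$ and $R_t=(|E_t|^2+t^{-2})^{1/2}$. Appendix A provides $r_0\in(0,1)$ and a function $f_t$ of $(E_t,t)$, with $R_t^\alpha/2\le f_t\le R_t^\alpha$, whose drift satisfies

$$\mathscr Lf_t\le-cR_t^\alpha+C(t^\varepsilon w_t+t^{-\alpha})\tag{14}$$

when $|E_t|\le r_0$ and $t$ is large. The constants do not depend on $T$.

For small $\eta>0$, let $\tau$ be the first time $t\ge T$ at which $|E_t|\ge r_0$ or $\int_T^tu^\varepsilon w_u\,du\ge\eta$. On $\{w_T\le\eta\}$ we have $|E_T|\le C\sqrt\eta$. By (14), for every $t\ge T$,

$$\mathbb E_{\rho_0}\Big(f_{t\wedge\tau}+c\int_T^{t\wedge\tau}R_u^\alpha\,du\,;\ w_T\le\eta\Big)\le C(\eta^{\alpha/2}+T^{1-\alpha}).$$

Choose $\eta$ small and then $T$ large. The event

$$\Omega\cap\Big\{w_T\le\eta,\ \int_T^\infty u^\varepsilon w_u\,du<\eta\Big\}$$

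then has probability at least $\mathbb P_{\rho_0}(\Omega)/2$, while $\{w_T\le\eta,\ \tau<\infty,\ |E_\tau|=r_0\}$ has smaller probability. So there is $\Omega'\subset\Omega$ of positive probability on which $\tau=\infty$ and $\int_T^\infty R_t^\alpha\,dt<\infty$. On $\Omega'$, the process $X_t$ is bounded and $\int_T^\infty(|X_t|^2+w_t)\,dt<\infty$.

**Failure of purification.** Set $\hat V_t=V_t/\mathrm{Tr}(V_t\rho_TV_t^*)^{1/2}$, and let $\Gamma_t=P\hat V_t^*\hat V_tP$, a positive definite operator on $\mathcal C$. Then

$$d\Gamma_t=\sum_k\Gamma_t^{1/2}N_k\Gamma_t^{1/2}\,dW_k,$$

where $N_k$ is unitarily equivalent to the compression of $2(L_k-\mathrm{Tr}(L_k\rho_t))$ to $V_t\mathcal C$. Because $L_k=P^\perp L_kP^\perp$, we have $\|N_k\|\le C(|X_t|^2+w_t)$ before $\tau$. Since

$$d\log\det\Gamma_t=\sum_k\Big(\mathrm{Tr}(N_k)\,dW_k-\tfrac12\mathrm{Tr}(N_k^2)\,dt\Big),$$

the determinant of $\Gamma_t$ has a positive limit on $\Omega'$.

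Let $\lambda>0$ be the least eigenvalue of $\rho_T$. Then $\Gamma_t\le\lambda^{-1}$, so all eigenvalues of $\Gamma_t$ stay away from zero on $\Omega'$. Now $\rho_t\ge\lambda\hat V_tP\hat V_t^*$, and the nonzero eigenvalues of $\hat V_tP\hat V_t^*$ are those of $\Gamma_t$. There are at least two of them, which contradicts $w_t\to0$. ∎

## 6 Local controls for multi-qubit systems

### 6.1 Local measurements

**Theorem 10.** *Consider System (1), under (A0), on finitely many finite-dimensional sites. Suppose that each $L_k$ is nonscalar and acts on a set of sites $S_k$, that these sets cover all sites, and that their intersection graph is connected. Suppose that $\mathfrak h$ contains all Hermitian operators on $S_k\cup S_l$ whenever $S_k\cap S_l\neq\emptyset$.*

*Then a pure state is stabilizable if and only if it is a common eigenvector of the $L_k$. In that case it is stabilizable with every bound $U>0$, with mean infidelity $O(1/t)$.*

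*Proof.* Necessity is Lemma 2. For sufficiency, shift the $L_k$ as in Section 2 and let $\Pi_k\ne0$ be the projector onto the range of $L_k$. The space $\mathcal E$ is the sum of these ranges.

View $L_1$ as an operator on the sites $S_1$. Choose a unit vector $e$ in its range and an orthonormal basis $(f_j)$ of its kernel. The operators $J_j=ef_j^*\otimes\mathbb 1$ satisfy (A2).

For (A1), let $\mathfrak A$ be the complex algebra generated by $\mathfrak h_0$. For overlapping $S_k,S_l$, including $k=l$, let $\mathfrak A_{kl}$ be the algebra of operators on $S_k\cup S_l$ supported on the sum of the ranges of $\Pi_k$ and $\Pi_l$. It is a full matrix algebra, and its Hermitian elements lie in $\mathfrak h_0$. Thus $\mathfrak A_{kl}\subset\mathfrak A$. Since a full matrix algebra is simple, we can write

$$\Pi_k=\sum_iA_i\Pi_lB_i\qquad\text{with }A_i,B_i\in\mathfrak A_{kl}.\tag{15}$$

We claim that $\Pi_kO\in\mathfrak A$ for every operator $O$ on one site $j\notin S_k$. We use induction on the distance, in the intersection graph, from $S_k$ to a set containing $j$. Let $S_l$ be the next set on a shortest path. If $j\in S_l$, then $\Pi_kO\in\mathfrak A_{kl}$. Otherwise $\Pi_lO\in\mathfrak A$ by induction, and $O$ commutes with $\mathfrak A_{kl}$, so (15) proves the claim.

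Together with $\mathfrak A_{kk}$, these operators generate all operators on the range of $\Pi_k$. A nonzero invariant subspace of $\mathcal E$ is not annihilated by every $\Pi_k$, so it contains one of these ranges. By (15) and connectedness, it contains them all. Theorem 8 now applies. ∎

**Example 11.** Let $\mathcal C$ be a code of dimension at least two. Suppose the controls are sums of terms acting on at most $\kappa$ sites, and the distance of the code exceeds $2\kappa$. This means that $POP$ is a multiple of $P$ for every operator $O$ on at most $2\kappa$ sites. For $H\in\mathfrak h$, the operator

$$PHP^\perp HP=PH^2P-(PHP)^2$$

is then a multiple of $P$, so (B) holds.

For the toric code with its checks measured, Theorem 10 stabilizes every pure logical state using controls on at most seven neighboring qubits. If the distance is at least $15$, Theorem 9 shows that the exponent is optimal for these controls.

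### 6.2 GHZ states with only $z$-type measurements

The GHZ states of $n$ qubits are the vectors $(|x\rangle\pm|\bar x\rangle)/\sqrt2$, where $\bar x$ is the complement of the bit string $x$. A *$z$-type operator* is a real combination of products of an even number of the $\sigma_z^j$.

We assume that the $L_k$ are of $z$-type and that their common eigenspaces are the planes $\mathrm{span}\{|x\rangle,|\bar x\rangle\}$. This follows from the nondegeneracy assumption of [1]. It also holds for the parity checks $\sigma_z^j\sigma_z^{j+1}$, $1\le j<n$.

**Theorem 12.** *Consider System (1) with $n\ge3$ qubits, such measurements, and (A0). Let $\psi$ be a GHZ state.*

*(i) There are four control Hamiltonians with which $\psi$ is stabilizable for every bound $U>0$, with mean infidelity $O(1/t)$. Each is a sum of one-qubit terms and of two-qubit terms on sites $j,l$ with $|j-l|\le2$.*

*(ii) If all control Hamiltonians are sums of terms acting on fewer than $n/2$ qubits, the conclusion of Theorem 9 holds. In particular, for $n\ge5$ the exponent in (i) is optimal among all two-body controls.*

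*(iii) If $n$ is odd, $H_0=0$, and all control Hamiltonians are sums of one-qubit terms, then every feedback started from $\mathbb 1/N$ has $w(\rho_t)\ge1/2$ for all $t$.*

*Proof.* After conjugating some qubits by $\sigma_x$, we have $\mathcal C=\mathrm{span}\{|0\cdots0\rangle,|1\cdots1\rangle\}$. The space $\mathcal E$ is spanned by the nonconstant strings.

(i) Call three consecutive sites a *window*. Take

$$H_1=\sigma_x^1,\qquad H_2=\sigma_y^1\sigma_z^2,\qquad H_3=\sum_jh_j\sigma_z^j,\qquad H_4=\sum c_{jab}\,\sigma_x^j(\sigma_z^a-\sigma_z^b).$$

The last sum runs over $j$ and $a<b$ such that $\{j,a,b\}$ is a window. The real coefficients are generic subject to $\sum_jh_j=0$. Then $H_3,H_4\in\mathfrak h_0$.

The operator $J=\sigma_x^1(\mathbb 1+\sigma_z^1\sigma_z^2)/2$ satisfies $J+J^*=H_1$, $i(J-J^*)=H_2$, $PJ=0$ and $PJ^*JP=P$. This is (A2).

The difference of two distinct nonconstant sign vectors is never proportional to $(1,\dots,1)$. Hence $H_3$ has simple spectrum on $\mathcal E$, and every invariant subspace of $\mathcal E$ is spanned by strings.

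The operator $H_4$ has a nonzero matrix element for flipping bit $j$ whenever the other two bits of some window containing $j$ differ. Such flips connect the six nonconstant patterns of a window. Writing $010$ in a nonconstant window makes the adjacent windows nonconstant. Starting from any nonconstant string, we can therefore make the last window nonconstant, and then write $010$ in each window from right to left. This ends at $010\cdots0$. All nonconstant strings are thus connected, so (A1) holds and Theorem 8 applies.

(ii) For $H\in\mathfrak h$, the vectors $H|0\cdots0\rangle$ and $H|1\cdots1\rangle$ are supported on strings of weight less than $n/2$ and greater than $n/2$, respectively. If $P^\perp H\psi=0$, both of their components in $\mathcal E$ vanish. This is (B).

(iii) This is Kramers degeneracy. Let $\Theta$ be complex conjugation followed by $\sigma_y^{\otimes n}$. It is antiunitary, satisfies $\Theta^2=-\mathbb 1$ for odd $n$, and anticommutes with each one-qubit Pauli matrix. We may take the controls traceless. Then $\Theta$ commutes with $iH(t)$ and with every $L_k$, hence with $V_t$ and with $\rho_t\propto V_tV_t^*$. Every eigenvalue of $\rho_t$ therefore has even multiplicity and is at most $1/2$. ∎

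## 7 Conclusion and perspectives

With perfect detectors and under (A0), degeneracy of the measurement does not prevent stabilization by the local controls of Theorems 10 and 12. Under condition (B) it limits the speed: the optimal decay exponent of the mean infidelity is one. For GHZ states, the $n$-body measurement used in [1] can be replaced by two-body controls, at the price of exponential convergence when $n\ge5$.

Three questions remain. We have not estimated how the constant in the bound $C/t$ depends on $n$, and the controller computes with matrices of size $N$. We do not know whether a static continuous law $u(\rho)$ achieves the same result. Finally, Theorem 12 does not decide whether one-qubit controls suffice for even $n\ge4$.

## References

[1] W. Liang, N. H. Amini, P. Mason. Feedback exponential stabilization of GHZ states of multi-qubit systems. arXiv:2011.00097.

[2] M. Mirrahimi, R. van Handel. Stabilizing feedback controls for quantum systems. *SIAM J. Control Optim.* 46 (2007).

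[3] W. Liang, J. Zhang, G. Guo, D. Dong. Measurement-based feedback of open quantum systems: a control-theoretic review and tutorial. arXiv:2609.06111.

[4] W. Liang, N. H. Amini, P. Mason. On exponential stabilization of two-qubit systems. arXiv:1903.07470.

[5] Y. Liu, D. Dong, S. Kuang, I. R. Petersen, H. Yonezawa. Two-step feedback preparation of entanglement for qubit systems with time delay. arXiv:2307.14599.

[6] F. Ticozzi, K. Nishio, C. Altafini. Stabilization of stochastic quantum dynamics via open and closed loop control. arXiv:1110.1020.

[7] F. Ticozzi, L. Viola. Steady-state entanglement by engineered quasi-local Markovian dissipation. arXiv:1304.4270.

[8] P. D. Johnson, F. Ticozzi, L. Viola. Exact stabilization of entangled states in finite time by dissipative quantum circuits. arXiv:1703.06183.

[9] V. Martin, A. Sarlette. Stabilization of approximate GHZ state with quasi-local couplings. arXiv:2306.05070.

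[10] A. C. Elitzur, L. Vaidman. Quantum mechanical interaction-free measurements. *Found. Phys.* 23 (1993).

[11] J.-M. Coron. *Control and Nonlinearity.* American Mathematical Society, 2007.

[12] G. Cardona, A. Sarlette, P. Rouchon. Exponential stabilization of quantum systems under continuous non-demolition measurements. arXiv:1906.07403.

[13] A. Barchielli, M. Gregoratti. *Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case.* Springer, 2009.

[14] B. Qi, H. Pan, L. Guo. On the capability of measurement-based quantum feedback. arXiv:1011.3135.

[15] E. O'Connor, H. Ma, M. G. Genoni. Bounding fidelity in quantum feedback control: theory and applications to Dicke state preparation. arXiv:2503.19151.

## A Proof of Inequality (14)

For $E:\mathcal C\to\mathcal E$ and $b=1/t$, put

$$R^2=|E|^2+b^2,\qquad\mu_k=\mathrm{Tr}(E^*L_kE)/R^2,\qquad f=R^\alpha(1-\lambda|\mu|^2).$$

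Here $\lambda>0$ is small, and in particular $\lambda|\mu|^2\le1/2$. The function $f$ is smooth and homogeneous of degree $\alpha$ in $(E,b)\ne0$.

Let $\mathscr L_0$ denote the drift along $dE=\mathcal A_tE\,dt+\sum_kL_kE\,dW_k$, with $b$ frozen. Since $\mathrm{Re}\,\mathrm{Tr}(E^*\mathcal A_tE)=-\frac12\sum_k|L_kE|^2$, this equation gives $dR^2=2R^2\sum_k\mu_k\,dW_k$. Therefore

$$\mathscr L_0R^\alpha=-\tfrac12\alpha(2-\alpha)|\mu|^2R^\alpha .$$

Each $\mu_k$ has bounded drift and diffusion coefficients, and its $dW_k$ coefficient is $2(|L_kE|^2/R^2-\mu_k^2)$. Since $\sum_kL_k^2$ is positive definite on $\mathcal E$, we have $\sum_k|L_kE|^2\ge c|E|^2$. Hence

$$\mathscr L_0|\mu|^2\ge c|E|^4/R^4-C|\mu| .$$

The covariation of $R^\alpha$ and $|\mu|^2$ has rate $O(|\mu|R^\alpha)$. With constants independent of $\lambda$, we obtain

$$\mathscr L_0f\le R^\alpha\Big(-c|\mu|^2-c\lambda\frac{|E|^4}{R^4}+C\lambda|\mu|\Big)\le R^\alpha\Big(-c\lambda\frac{|E|^4}{R^4}+C\lambda^2\Big).$$

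If $|E|\ge b$, then $|E|^4/R^4\ge1/4$. Otherwise $R^\alpha\le Cb^\alpha$. Fixing $\lambda$ small enough, we get

$$\mathscr L_0f\le-cR^\alpha+Ct^{-\alpha}.$$

The gradient and Hessian of $f$ are $O(R^{\alpha-1})$ and $O(R^{\alpha-2})$. The remaining terms of (13), together with the variation of $b$, add to the drift at most

$$CR^{\alpha-1}\big(\sqrt{w_t}+|E|^2+t^{-2}\big)+CR^{\alpha-2}w_t .$$

For $|E|\le r_0$ and any $\delta>0$, we have

$$R^{\alpha-1}(|E|^2+t^{-2})\le(r_0+t^{-1})R^\alpha,\qquad R^{\alpha-1}\sqrt{w_t}\le\delta R^\alpha+\delta^{-1}R^{\alpha-2}w_t,\qquad R^{\alpha-2}\le t^\varepsilon .$$

Taking $r_0$ and $\delta$ small, and $t$ large, proves (14). ∎
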